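# Competing Bandits in Time Varying Matching Markets: A Phase Transition Between Stability and Player-Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the guarantees for bandit learning in time varying matching markets can be improved. Muthirayan et al. (2023) obtain player-pessimal regret $\widetilde O(\sqrt{LT})$ over $T$ rounds made up of $L$ stationary segments. We ask what it costs, in unstable rounds, to compete with the player-optimal stable matching instead. We answer this for markets in which mean rewards only decline, where instability and pessimal regret can both be logarithmic. Let $\Delta$ be the preference gap, and suppose the arms' rankings contain an Ergin cycle. With a budget of $B$ unstable rounds, the minimax player-optimal regret is $\Theta(LT/(\Delta^2B))$ until $B$ reaches order $\sqrt{LT/\Delta^3}$. At that point, enlarging the budget by a constant factor lowers the regret from order $\sqrt T$ to order $\log T$. Without an Ergin cycle there is no such trade-off. We also extend the algorithm to arbitrary time variation, where only the upward changes contribute a $\sqrt T$ term to the regret.

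## 1. INTRODUCTION

A matching platform has two obligations. Its assignments should be stable, so that no pair of participants wants to leave together. It should also serve its users well, and the best stable outcome for them is the player-optimal matching of Gale and Shapley (1962). When preferences are known, deferred acceptance meets both obligations.

In the competing bandits model of Liu et al. (2020), the players learn their preferences from noisy rewards. If preferences are fixed, the two obligations remain compatible, because a logarithmic number of exploratory rounds identifies the player-optimal matching (Kong and Li, 2023).

Muthirayan et al. (2023) let the players' preferences change. Their restart algorithm has regret $\widetilde O(\sqrt{LT})$ against the player-pessimal matching, which is the single-agent rate. They also remark that regret in a market can be negative. That remark turns out to determine how far their result can be improved. A platform can pay players in advance for losses that future changes may cause, but the payment is made in unstable matchings.

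**Contribution:** We determine the exchange rate between instability and player-optimal regret in *declining* markets, where no mean reward ever rises. A labor market whose workers tire over time is an example. Up to factors polynomial in the size of the market, our results are as follows.

- An algorithm that plays at most $B\lesssim\sqrt{LT/\Delta^3}$ unstable matchings has player-optimal regret $\Omega(LT/(\Delta^2B))$. Three players and one decrease of one mean already force the order $T/B$.
- This bound is attained, in all four of $L$, $T$, $\Delta$ and $B$.
- For $B\gtrsim\sqrt{LT/\Delta^3}$, every player can have regret $O(L\log T/\Delta^2+L/\Delta^3)$, and $L$ need not be known.
- The conflict arises exactly when the arms' rankings contain an Ergin cycle.

Thus, for fixed $L$ and $\Delta$, a budget $T^\alpha$ yields regret of order $T^{1-\alpha}$ when $0<\alpha<1/2$, and of order $\log T$ when $\alpha>1/2$. For unrestricted variation with $U$ upward changes, we obtain player-optimal regret $\widetilde O(\sqrt{UT}/\Delta+L/\Delta^3)$.

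## 2. RELATED WORKS

**Time Varying Multi-armed Bandits.** Garivier and Moulines (2011) show that abrupt changes force $\Omega(\sqrt T)$ regret, by hiding an improvement of a bad arm in a rarely sampled window. Our lower bound adapts their window argument. For a single agent, the obstruction disappears when rewards only decline: Seznec et al. (2020) obtain logarithmic gap-dependent regret for such rotting bandits. Two other ideas that we borrow are building a surplus before taking risks, from conservative bandits (Wu et al., 2016), and spacing out sequential tests, from data-efficient change detection (Banerjee and Veeravalli, 2012).

**Learning in Two-sided Matching Markets.** In stationary markets, Liu et al. (2020) give a three-player example on which their UCB algorithm has linear player-optimal regret. Kong and Li (2023) achieve $O(K\log T/\Delta^2)$ with $K$ arms by exploring differently. Sankararaman et al. (2021) prove a $\log T/\Delta^2$ lower bound, which Theorem 2(b) adapts. Hosseini et al. (2024) point out that an unstable matching can have nonpositive regret for every player, and Basu (2025) studies the number of unstable rounds. Xu et al. (2026) trade off the regrets of different players in a stationary serial dictatorship.

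For changing preferences, Muthirayan et al. (2023) treat abrupt changes, and Ghosh et al. (2022) treat smooth drift under serial dictatorship. The closest lower bound is that of Chen et al. (2026). In a decentralized market with hidden departures, they trade recovery speed against the number of rounds spent away from the player-optimal matching. That cost is nonnegative in every round, so it leaves no room for compensation. We know of no earlier work that determines the trade-off between instability and regret under time variation.

**Efficiency of Stable Matchings.** We use the cycle condition of Ergin (2002) and the stable improvement cycles of Erdil and Ergin (2008). Our hard instance is built on the classical market in which one player lowers the outcome of two others without gaining anything. Kesten (2010) calls such a player an interrupter.

## 3. PROBLEM FORMULATION

There are $N\ge2$ players and $K\ge N$ arms. Each arm $a$ has a strict ranking $\succ_a$ of the players, which is fixed and known.

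### 3.1 Preliminaries on Matching Markets

A matching $m$ is an injective map from players to arms.

**Definition 1 (Stable matching).** A pair $(i,a)$ *blocks* $m$ if $i$ prefers $a$ to $m(i)$, and either $a$ is unmatched or $i\succ_a m^{-1}(a)$. A matching with no blocking pair is *stable*.

Under strict preferences, one stable matching is best for all players and one is worst for all players. They are called *optimal* and *pessimal*. Player-proposing deferred acceptance (DA) returns the optimal one (Gale and Shapley, 1962).

**Definition 2 (Ergin cycle).** An *Ergin cycle* consists of distinct players $i,j,k$ and distinct arms $a,b$ with $i\succ_a j\succ_a k$ and $k\succ_b i$.

So a cycle exists as soon as one arm reverses two players who are not adjacent in the ranking of another arm. We use the unit-capacity case of Theorem 1 of Ergin (2002): *if there is no Ergin cycle, then for all strict preferences of the players, the optimal matching is Pareto efficient for the players.*

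### 3.2 Learning in Time Varying Matching Markets

The mean rewards $\mu_{i,t}(a)$ are unknown and are fixed before play. In round $t\le T$, the platform selects a matching $m_t$ using past rewards and possibly randomization. Any matching can be induced through DA by having each player rank its assigned arm first. Player $i$ then receives $\mu_{i,t}(m_t(i))$ plus noise. Given the past and $m_t$, the noise is centered and 1-subGaussian.

Let $\overline m_t$ be the optimal matching for the means of round $t$. The *player-optimal regret* and the *instability* are

$$
R^i_T=\mathbb E\sum_{t=1}^T\big[\mu_{i,t}(\overline m_t(i))-\mu_{i,t}(m_t(i))\big],
\qquad
I_T=\mathbb E\sum_{t=1}^T\mathbb I[m_t\text{ is unstable in round }t].
$$

**Assumption 1.** For all $i$, $t$ and $a\ne b$, we have $\Delta\le|\mu_{i,t}(a)-\mu_{i,t}(b)|\le1$.

This is the gap assumption of Muthirayan et al. (2023), with boundedness required only of differences. A round therefore costs a player at most 1, and the pessimal regret of every player is at most $I_T$.

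A market has *at most $L$ segments* if $\mu_t\ne\mu_{t-1}$ for at most $L-1$ rounds $t$. For the smallest such $L$, the number $L_T$ of changed entries used by Muthirayan et al. satisfies $L\le L_T+1\le NKL$.

**Definition 3 (Declining market).** A market is *declining* if every $\mu_{i,t}(a)$ is nonincreasing in $t$.

Fix the arms' rankings, and let $\mathcal D$ be the set of declining markets that satisfy Assumption 1 and have at most $L$ segments. The minimax regret with instability budget $B$ is

$$
\mathcal R(B)=\inf\Big\{\sup_{\mathcal D}\max_iR^i_T\ :\ \text{algorithms with }\sup_{\mathcal D}I_T\le B\Big\}.
$$

The algorithms in this infimum may know $T$, $L$ and $\Delta$.

## 4. ALGORITHM AND RESULTS

Suppose the platform is playing the optimal matching $m$ in a declining market. A decline on a matched pair shows up in the rewards. A decline on an unmatched pair does not, and it leaves $m$ stable. It may nevertheless create a *better* stable matching. Our algorithm identifies the players who could gain from such a change and compensates them beforehand. It then searches for the change at their expense only.

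### 4.1 Algorithmic Description

Let $m$ be the optimal matching for some strict rankings of the players. Its *envy set* is
$$\mathcal E=\{(j,a): j\text{ ranks }a\text{ above }m(j)\}.$$
By stability every envied arm is matched, so $|\mathcal E|\le N^2$. Draw an edge $j\to m^{-1}(a)$ for each $(j,a)\in\mathcal E$.

- A player is *tradable* if it lies on a directed cycle.
- A pair $e\in\mathcal E$ is *cyclic* if its edge lies on a directed cycle. For such a pair, fix a simple cycle through its edge. Let $m^e$ be obtained from $m$ by giving each player on that cycle the arm of its successor.
- A pair $(j,a)\in\mathcal E$ is *watched* if $m^{-1}(a)$ is tradable. In particular, every cyclic pair is watched.

Set $\epsilon=\Delta/8$ and $n=\lceil2\epsilon^{-2}\log(4NKT^2)\rceil$.

> **Algorithm 1: Compensate and Audit**
>
> **Input:** $T$, $\Delta$, an integer $\lambda\ge1$ (or $\lambda=\infty$), and an integer $\sigma\ge0$.
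>
> Repeat the following *epoch* until round $T$.
>
> 1. **Estimate.** Use $Kn$ round-robin rounds to sample every pair $n$ times, and let $\hat\mu_i(a)$ be the averages. Rank the arms by $\hat\mu$, breaking ties in a fixed way. Compute the optimal matching $m$ and the envy set $\mathcal E$ for these rankings.
> 2. Run *blocks* $r=1,2,\dots$, each with three parts.
>    - **Rest.** Play $m$ for $\lambda r$ rounds.
>    - **Compensate.** For each cyclic pair $e$, play $m^e$ exactly $\sigma$ times.
>    - **Audit.** Test each watched pair $(j,a)$ in turn. Repeatedly play $m$ with $j$ and $m^{-1}(a)$ exchanging arms, and add up the differences between $j$'s reward and $\hat\mu_j(m(j))$. The test *passes* as soon as this sum is at least $1/\Delta$. It *fails* if it has not passed after $n$ samples.
>
>    After every compensation or audit round, insert one *filler* round of $m$.
> 3. **End the epoch** as soon as a test fails. Also end it as soon as some player $i$ has at least $n$ rewards from $m(i)$ since Step 1, and the last $n$ of them average less than $\hat\mu_i(m(i))-3\epsilon$.

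The rests grow linearly in $r$ because the compensation already paid grows linearly in $r$.

### 4.2 Regret Results

Write $B^*=\sqrt{LT/\Delta^3}$.

**Theorem 1 (Phase transition).** *Suppose the arms' rankings contain an Ergin cycle. Let $\Delta\le1/(4K)$, $L\ge2$, $T\ge3$ and $T\ge L\Delta^{-5}\log^2T$. Then*

$$
\mathcal R(B)=
\begin{cases}
\Theta\Big(\dfrac{LT}{\Delta^2B}\Big), & \dfrac{CL\log T}{\Delta^2}\le B\le2^{-10}B^*,\\[3mm]
O\Big(\dfrac{L\log T}{\Delta^2}+\dfrac L{\Delta^3}\Big), & B\ge CB^*.
\end{cases}
$$

*Here $C$ and the implied constants depend only on $N$ and $K$, and at most polynomially.*

At the right end of the first range, the regret is still of order $\sqrt{LT/\Delta}$. Hence, for fixed $L$ and $\Delta$, any algorithm with regret $o(\sqrt T)$ has instability $\Omega(\sqrt T)$. Instability of that same order suffices for regret $O(\log T)$. Theorem 1 follows from the next two theorems.

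**Theorem 2 (Lower bounds).** *Let $\Delta\le1/(4K)$, $L\ge2$ and $T\ge L/\Delta^3$.*

*(a) If there is an Ergin cycle and $L/\Delta^2\le B\le2^{-10}B^*$, then $\mathcal R(B)\ge2^{-16}\dfrac{LT}{\Delta^2B}$.*

*(b) For all rankings of the arms and all $B$, $\ \mathcal R(B)\ge\dfrac L{8\Delta^2}\log\dfrac{\Delta^3T}{3L^2}$.*

Part (b) shows that the logarithmic term in Theorem 1 is necessary once $T\ge9L^4/\Delta^6$. The hard instances have unit Gaussian noise and means in $[0,\max\{1,\frac12+L\Delta\}]$, so they lie in the model of Muthirayan et al. (2023).

For the upper bounds, define

$$
A=\frac{40N^2}{\Delta^2},\qquad F=(K+2)n+7N^2(n+\sigma),\qquad
\kappa=\max_{g\in[\Delta,1]}\Big[A+g\Big(3\lambda-\frac\sigma2\Big)\Big]_+ .
$$

**Theorem 3 (Upper bounds).** *On every market in $\mathcal D$, Algorithm 1 satisfies the following for every player $i$.*

*(a) If $\lambda<\infty$, then*
$$
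R^i_T\le1+L(F+7\lambda)+\kappa\sqrt{2LT/\lambda},\qquad
I_T\le1+LF+(A+N^2\sigma)\sqrt{2LT/\lambda}.
$$

*(b) If $\lambda=\infty$, then $I_T\le1+L(K+2)n$. If in addition there is no Ergin cycle, the same bound holds for $R^i_T$.*

By part (b), instability and pessimal regret can always be logarithmic together. By part (b) and Theorem 2(a), the same is true of instability and player-optimal regret if and only if there is no Ergin cycle.

The tuning
$$\lambda=\lceil A/\Delta\rceil,\qquad\sigma=8\lambda\tag{1}$$
gives $\kappa=0$ and does not involve $L$. If the means lie in $[0,\bar\mu]$, the proof also allows $L$ in Theorem 3 to be replaced by $\min\{L,\,1+8NK\bar\mu/\Delta\}$. The regret under (1) is then logarithmic even if the means decline in every round.

**Proof Sketch:** Complete proofs are in Appendix A. In the hard instance, two players would each gain $g$ by exchanging arms. A third player blocks the exchange until one of its means drops, unseen, by $2\Delta$. Checking for the drop takes about $\Delta^{-2}$ unstable rounds, each of which costs the two players a constant. With $k$ checks, the total detection delay is about $LT/k$. The platform can also make the exchange while it is still blocked, which earns $g$ per round for at most $B$ rounds. So the regret behaves like

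$$\frac k{\Delta^2}+g\Big(\frac{LT}k-B\Big),\qquad k\le\Delta^2B.$$

For small $B$, the constraint on $k$ binds and a constant $g$ is worst. For larger $B$, the worst $g$ is about $LT/(\Delta^2B^2)$. Both regimes give $LT/(\Delta^2B)$. However, Assumption 1 requires $g\ge\Delta$. Once $B$ is a large multiple of $B^*$, one choice of $k$ makes the expression negative for every admissible $g$.

The following lemma lets the same accounting work in every market. It shows that only tradable players can lose from an unseen decline, and that the watched pairs reveal any such loss.

**Lemma 1.** *Let $m$ be the optimal matching for a profile $\hat P$ of player rankings, with envy set $\mathcal E$. Let $P$ be a profile under which the envy set of $m$ is $\mathcal E'\subseteq\mathcal E$, and let $m'$ be optimal for $P$. Then, with cyclic and watched pairs defined from $\mathcal E$:*

1. *$m$ is stable under $P$.*
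2. *If $m'(i)\ne m(i)$, then $(i,m'(i))$ is cyclic.*
3. *If $\mathcal E'$ contains every watched pair, then $m'=m$.*

**Remark (Relation to Muthirayan et al., 2023).** Their analysis bounds regret by the number of unstable rounds. For the optimal benchmark, the analogous method bounds regret by the number of rounds with $m_t\ne\overline m_t$. That count dominates both $I_T$ and $R^i_T$. By Theorem 2(a), its worst case is $\Omega(\sqrt{LT}/\Delta)$ for large $T$, even in declining markets. No analysis of that kind can therefore improve on $\sqrt{LT}$. Going below this rate requires rounds of negative regret.

## 5. EXTENSION TO GENERAL TIME VARIATION

We now allow the means to move in both directions. Call round $t$ a *rise* if some mean is larger at $t$ than at $t-1$. Suppose a bound $U$ on the number of rises is known, with $1\le U\le L$.

Divide time into *periods* of $H=2Kn+\lceil\sqrt{KnT/U}\rceil$ rounds. The first $Kn$ rounds of each period form a *checkpoint*. During a checkpoint, Algorithm 1 is suspended and every pair is sampled $n$ times, giving averages $\tilde\mu$. The current epoch is ended if it has finished Step 1 and $|\tilde\mu_i(a)-\hat\mu_i(a)|>2\epsilon$ for some pair. Checkpoint rewards are used for nothing else.

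**Theorem 4.** *Consider any market that satisfies Assumption 1 and has at most $L$ segments and at most $U$ rises. Run Algorithm 1 with checkpoints and $\Delta^{-2}\le\lambda<\infty$. Then both bounds of Theorem 3(a) hold after multiplication by an absolute constant and addition of*
$$O\big((\sqrt K+N^2)\sqrt{UT}\,\log(KT)/\Delta\big).$$
*In particular, for fixed $N$ and $K$, tuning (1) gives $R^i_T=\widetilde O(\sqrt{UT}/\Delta+L/\Delta^3)$ for every player.*

Compared with the bound of Muthirayan et al. (2023), the benchmark is stronger and only the rises appear under the square root. Theorem 2 applies to this larger class as well. So for fixed $\Delta$, the jump at $B^*$ persists whenever $U\log^2T=o(L)$ and $L\log^2T=o(T)$.

## 6. CONCLUSIONS AND FUTURE WORK

Time variation puts stability and player optimality in conflict, even when rewards only decline. The conflict occurs precisely under Ergin cycles. Its minimax frontier is $LT/(\Delta^2B)$ up to a budget of order $\sqrt{LT/\Delta^3}$, and is logarithmic in $T$ beyond that budget.

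Several questions remain. Our bounds are not tight in $N$ and $K$, and they locate the threshold only up to a factor depending on these. We do not know whether the additive term $L/\Delta^3$ is needed, and we prove no lower bound in terms of $U$. Finally, the algorithm is centralized and uses a known lower bound $\Delta$ on the gaps.

## APPENDIX A. PROOF OF MAIN RESULTS

### A.1 Proof of Theorem 2(a)

**The markets.** Label the Ergin cycle so that $1\succ_a2\succ_a3$ and $3\succ_b1$, and let $c$ be a third arm. Put $\ell=\lfloor L/2\rfloor\ge L/3$. We will choose $g\in[\Delta,1/8]$ and an integer $J\ge1$ with $2\ell J\le T$. Let $d=\lfloor T/(2\ell J)\rfloor$, so that
$$T/(4J)\le\ell d\le T/(2J).$$

Time is divided into $\ell$ *stages*, each made of $2J$ *windows* of $d$ rounds. Draw $\theta_1,\dots,\theta_\ell$ independently and uniformly from $\{1,\dots,2J\}$. In stage $s$, the rounds before window $\theta_s$ are *high* and the remaining rounds are *low*. Any rounds left over at the end are low rounds of stage $\ell$.

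With $y_s=\frac12+2\Delta(\ell-s)$, the means in stage $s$ are as follows.

| Player | Leading arms | Remaining arms, in a fixed order |
|---|---|---|
| 1 | $\mu(b)=1,\ \mu(a)=1-g$ | $\frac12,\ \frac12-\Delta,\ \dots$ |
| 3 | $\mu(a)=1,\ \mu(b)=1-g$ | $\frac12,\ \frac12-\Delta,\ \dots$ |
| 2, high rounds | $\mu(a)=y_s+\Delta,\ \mu(c)=y_s$ | $y_s-2\Delta,\ y_s-3\Delta,\ \dots$ |
| 2, low rounds | $\mu(c)=y_s,\ \mu(a)=y_s-\Delta$ | $y_s-2\Delta,\ y_s-3\Delta,\ \dots$ |
| $i\ge4$ | $\mu(a_i)=1$ | $\frac12,\ \frac12-\Delta,\ \dots$ |

The $a_i$ are distinct arms outside $\{a,b,c\}$. All noises are independent standard Gaussians. Since $y_s-\Delta=y_{s+1}+\Delta$, every realization is declining. It has at most $2\ell$ segments and satisfies Assumption 1, so it belongs to $\mathcal D$.

In a high round, DA proceeds as follows. Arm $a$ rejects 3 for 2, arm $b$ rejects 1 for 3, arm $a$ rejects 2 for 1, and player 2 settles at $c$. So players 1 and 3 have total benchmark reward $2-2g$. In a low round all first choices are distinct, and their total benchmark reward is $2$.

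**Regret and instability.** Call a round a *probe* if player 2 gets $a$. Call it a *swap* if player 1 gets $b$ and player 3 gets $a$.

Every probe is unstable. If player 1 does not hold $b$, then $(1,a)$ blocks, and otherwise $(3,b)$ blocks. A swap in a high round is blocked by $(2,a)$.

Players 1 and 3 together earn mean reward $2$ in a swap and at most $2-2g$ in any other round. In a probe they earn at most $3/2\le2-2g-\frac14$.

Fix an algorithm with $I_T\le B$ on $\mathcal D$. Averaging over $\theta$ as well as over the run, define:

- $Y$, the expected number of probes;
- $W$, the expected number of swaps in high rounds;
- $D$, the expected number of low rounds that are not swaps;
- $\Sigma$, the average of $R^1_T+R^3_T$.

The preceding observations give
$$Y+W\le B,\qquad\Sigma\ge\frac Y4+2g(D-W).\tag{2}$$

**Detection delay.** For $s\le\ell$ and $u\le J$, let $\mathbb P_{s,u}$ be the law given $\theta_s=u$, and let $\mathbb Q_{s,u}$ be the law given $\theta_s>u$. Let $x_{s,u}$ and $w_{s,u}$ be the expected numbers of probes and swaps in window $u$ of stage $s$ under $\mathbb Q_{s,u}$. The event $\theta_s>u$ has probability at least $1/2$ and makes this window high. Hence
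$$\sum_{s,u}x_{s,u}\le2Y,\qquad\sum_{s,u}w_{s,u}\le2W.$$

Consider the joint law of $\theta_1,\dots,\theta_{s-1}$ and the history up to the end of this window. The two measures differ only in the reward of player 2 during probes inside the window. By the chain rule, the relative entropy of $\mathbb Q_{s,u}$ with respect to $\mathbb P_{s,u}$ is $2\Delta^2x_{s,u}$. By Pinsker's inequality, their total variation distance is at most
$$\Delta\sqrt{x_{s,u}}\le\tfrac12(1+\Delta^2x_{s,u}).$$

Under $\mathbb P_{s,u}$ the window is low, and its expected number of non-swap rounds is therefore at least $d/2-w_{s,u}-d\Delta^2x_{s,u}/2$. Multiply by $\Pr(\theta_s=u)=1/(2J)$ and sum over the $\ell J$ pairs $(s,u)$ to get
$$D\ge\frac{\ell d}4-\frac WJ-\frac{d\Delta^2Y}{2J}.$$
Together with (2), this yields
$$\Sigma\ge Y\Big(\frac14-\frac{gd\Delta^2}J\Big)+\frac{g\ell d}2-4gB.\tag{3}$$

**Choice of parameters.** Let $M=\ell T/\Delta^2$. The hypotheses imply
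$$\ell/\Delta^2\le B\le2^{-10}T,\qquad B^2\le2^{-17}M/\Delta.$$

*Case $B\le\sqrt M/32$.* Take $g=1/8$ and $J=\lceil4\Delta^2B/\ell\rceil\le5\Delta^2B/\ell$. Then $2\ell J\le T$. Since $Y\le B$, we have $Ygd\Delta^2/J\le g\ell d/4$, so (3) gives $\Sigma\ge\ell d/32-B/2$. Moreover
$$\ell d\ge\frac T{4J}\ge\frac M{32B}\ge32B.$$
Hence $\Sigma\ge\ell d/64\ge2^{-11}M/B$.

*Case $B>\sqrt M/32$.* Take $g=2^{-17}M/B^2$, which lies in $[\Delta,1/8]$. Take $J=\lfloor T/(128B)\rfloor\ge T/(256B)$. Then $2\ell J\le T$ because $B\ge\ell$. We have
$$\frac{d\Delta^2}J\le\frac{T\Delta^2}{2\ell J^2}\le\frac{2^{15}B^2}M=\frac1{4g},$$
so the first term of (3) is nonnegative. Also $\ell d\ge T/(4J)\ge32B$. Hence $\Sigma\ge12gB=12\cdot2^{-17}M/B$.

In both cases, for some realization of $\theta$, player 1 or player 3 has regret at least
$$\frac\Sigma2\ge6\cdot2^{-17}\frac MB\ge2^{-16}\frac{LT}{\Delta^2B}.\qquad\blacksquare$$

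### A.2 Proof of Theorem 2(b)

Take distinct arms $a,c$ and players $1\succ_a2$. Split time into $L$ stages, each of length at least $\tau=T/(2L)$, and put $y_s=\frac12+2\Delta(L-s)$.

In the base market, player 1 has $\mu(c)=y_s$ and $\mu(a)=y_s-\Delta$ in stage $s$, and its other means are $y_s-2\Delta,y_s-3\Delta,\dots$. Player 2 has $\mu(a)=1$ and $\mu(c)=\frac12$, and its other means are $\frac12-\Delta,\frac12-2\Delta,\dots$. The remaining players have distinct favorites outside $\{a,c\}$, with means as in A.1.

Alternative $s$ differs only in that player 1 has $\mu(a)=y_s+\Delta$ during stage $s$. With standard Gaussian noise, all these markets lie in $\mathcal D$.

In each of them, the optimal matching always gives player 1 its favorite arm. In the base market it also gives player 2 its favorite. So player 1 never has a round of negative regret, and neither does player 2 in the base market.

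Let $R\ge0$ be the worst-case regret of an algorithm. In the base market, each round in which player 1 gets $a$ costs player 2 at least $\frac12$. Some stage $s$ therefore has at most $2R/L$ such rounds in expectation. The relative entropy of the base law with respect to the law under alternative $s$ is then at most $v=4\Delta^2R/L$.

Let $G$ be the event that player 1 gets $a$ in at least half of stage $s$. Player 2's regret in the base market gives $\Pr_{\rm base}(G)\le4R/\tau$. Player 1's regret in the alternative gives $\Pr_s(G^c)\le2R/(\Delta\tau)$. By the Bretagnolle–Huber inequality,
$$\frac{3R}{\Delta\tau}\ge\Pr\nolimits_{\rm base}(G)+\Pr\nolimits_s(G^c)\ge\frac12e^{-v}.$$
Thus $e^{2v}\ge ve^v\ge\Delta^3T/(3L^2)$, which is the claim. $\blacksquare$

### A.3 Proof of Lemma 1

*Part 1.* A pair that blocks $m$ under $P$ lies in $\mathcal E'\subseteq\mathcal E$, so it would block $m$ under $\hat P$.

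*Part 2.* Let $S=\{i:m'(i)\ne m(i)\}$. By part 1 and the optimality of $m'$, we have $(i,m'(i))\in\mathcal E'$ for all $i\in S$. So $m'(i)$ is matched under $m$, and its holder must belong to $S$. Hence $i\mapsto m^{-1}(m'(i))$ is a permutation of $S$ that follows edges of the envy graph. Each of these edges lies on a cycle.

*Part 3.* We follow the improvement cycle argument of Erdil and Ergin (2008). Suppose $S\ne\emptyset$. Each arm $a\in m(S)=m'(S)$ has a tradable holder, so the same players envy $a$ in $\mathcal E$ and in $\mathcal E'$. They include $m'^{-1}(a)$. Let $h(a)$ be the one whom $a$ ranks highest. Then $h(a)\in S$, since otherwise $(h(a),a)$ would block $m'$ under $P$.

The map $a\mapsto m(h(a))$ thus sends $m(S)$ into itself, and so it has a cycle $\Gamma$. Reassigning each $a\in\Gamma$ to $h(a)$ turns $m$ into a matching $m''$ that Pareto improves on $m$ under $\hat P$. Any pair $(j,a)$ blocking $m''$ under $\hat P$ therefore lies in $\mathcal E$. If $a\notin\Gamma$, the pair also blocks $m$. If $a\in\Gamma$, it contradicts the choice of $h(a)$. So $m''$ is stable under $\hat P$, contradicting the optimality of $m$. $\blacksquare$

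### A.4 Proof of Theorem 3

**The stopped run.** Call $n$ consecutive samples of one player–arm pair *inaccurate* if their average noise exceeds $\epsilon$ in absolute value. By the subGaussian martingale bound and a union bound, inaccurate samples occur with probability at most
$$2NKTe^{-n\epsilon^2/2}\le\frac1{2T}.$$
Stop the run after the first round that completes such a sequence. The discarded rounds contribute at most 1 to $R^i_T$ and to $I_T$. From now on we count only rounds of the stopped run. We do not condition on accuracy, so the noise keeps its martingale property.

**The number of epochs.** Suppose that no mean varies by more than $\epsilon$ during an epoch, and that its samples are accurate. Then $|\mu_{i,t}(a)-\hat\mu_i(a)|\le2\epsilon$ throughout the epoch. Every average examined in Step 3 is therefore at least $\hat\mu_i(m(i))-3\epsilon$.

Since $4\epsilon<\Delta$, the estimated rankings are correct. So every watched pair $(j,a)$ has $\mu_{j,t}(a)\ge\hat\mu_j(m(j))+6\epsilon$. A test that reaches $n$ samples then has sum at least $5\epsilon n\ge1/\Delta$, and passes.

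Such an epoch is never ended by Step 3. Hence, in the stopped run, every epoch but the last contains a variation of more than $\epsilon$ in some mean. There are at most $L$ epochs. If the means decline within $[0,\bar\mu]$, there are also at most $1+8NK\bar\mu/\Delta$.

**Lemma 2.** *Let $\lambda<\infty$. Condition on the history at the start of an epoch, and let $\rho$ be the number of blocks it completes. The expected regret of any player in the epoch is at most $F+7\lambda+\kappa\,\mathbb E\rho$. The expected number of unstable rounds is at most $F+(A+N^2\sigma)\,\mathbb E\rho$.*

*Proof.* Step 1 takes at most $Kn$ rounds. Condition on its outcome and suppose the run continues, so that its samples were accurate. Let $t_0$ be the next round. Since the means decline,
$$\mu_{j,t}(a)\le\hat\mu_j(a)+\epsilon\qquad\text{for all }j,\ a\text{ and }t\ge t_0.\tag{4}$$

*Three kinds of rounds.* Let $t_2$ be the first $t\ge t_0$ at which $\mu_{j,t}(m(j))<\hat\mu_j(m(j))-4\epsilon$ for some $j$, or $T+1$ if there is none. This inequality persists after $t_2$. Any $2n$ consecutive rounds of Step 2 include at least $n$ plays of $m$. So within $2n$ rounds from $t_2$, either Step 3 ends the epoch or the run is stopped.

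For $t_0\le t<t_2$, let $\mathcal E_t$ be the envy set of $m$ under the true means. In this range,
$$-4\epsilon\le\mu_{j,t}(m(j))-\hat\mu_j(m(j))\le\epsilon.\tag{5}$$
For $a\ne m(j)$, Assumption 1 then gives
$$
\mu_{j,t}(a)-\hat\mu_j(m(j))\ \begin{cases}\ge\Delta/2,&(j,a)\in\mathcal E_t,\\ \le-\Delta/2,&(j,a)\notin\mathcal E_t.\end{cases}\tag{6}
$$
By (4) and (6), $\mathcal E_t\subseteq\mathcal E$. By (6) and monotonicity, $\mathcal E_t$ can only shrink with $t$.

Let $t_1$ be the first $t\in[t_0,t_2)$ at which some watched pair is missing from $\mathcal E_t$, or $t_2$ if there is none. Call the epoch's rounds in $[t_0,t_1)$ *exact*, and its rounds in $[t_1,t_2)$ *lagging*. By Lemma 1, $m$ is stable in both kinds, and $m=\overline m_t$ in exact rounds. Under our conditioning, $t_1$ and $t_2$ are deterministic. Let $\rho_0\le\rho$ be the number of blocks completed before $t_1$.

*Tests in exact rounds.* By (6), each increment of a test in an exact round has conditional mean at least $\Delta/2$. Condition on the history at the start of a test, and let $k\ge4/\Delta^2$. If the test takes more than $k$ samples in exact rounds, its first $k$ noises sum to at most $1/\Delta-k\Delta/2\le-k\Delta/4$. This has probability at most $e^{-k\Delta^2/32}$.

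The expected number of its samples in exact rounds is therefore at most
$$\frac4{\Delta^2}+1+\frac{32}{\Delta^2}\le\frac{40}{\Delta^2}.$$
At most $N^2(\rho_0+1)$ tests start in exact rounds. By the tower property,
$$\mathbb E[\text{number of exact audit rounds}]\le A\,(\mathbb E\rho_0+1).\tag{7}$$

*Tests in lagging rounds.* Suppose the epoch reaches round $t_1<t_2$, and condition on the history before that round. Round $t_1$ lies in block $\rho_0+1$. Fix a watched pair missing from $\mathcal E_{t_1}$, and consider a test of this pair that starts in a lagging round.

Let $S_k$ be its partial sums. By (6) and subGaussianity, $e^{\Delta S_k}$ is a supermartingale while the rounds are lagging. By Ville's inequality, the test passes in a lagging round with conditional probability at most $1/e<1/2$.

For $k\ge1$, block $\rho_0+1+k$ can contain a lagging round only if $k-1$ such tests have passed. So for every $k\ge0$, this has probability at most $p_k=\min\{1,2^{1-k}\}$. Since $\sum_kp_k=3$ and $\sum_kkp_k=4$,
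$$
\begin{aligned}
\mathbb E[\text{number of lagging rest rounds}]&\le\lambda(3\,\mathbb E\rho_0+7),\\
\mathbb E[\text{number of other lagging rounds}]&\le6N^2(n+\sigma).
\end{aligned}\tag{8}
$$

*Instability.* There are at most $N^2\sigma(\rho_0+1)$ exact compensation rounds. Add to these the bound (7), the second line of (8), and the at most $(K+2)n$ rounds that are neither exact nor lagging. All remaining rounds are stable. Since $A\le N^2n$, the total is at most $F+(A+N^2\sigma)\,\mathbb E\rho_0$.

*Regret of a non-tradable player $i$.* In an exact round, $i$ holds either $m(i)$ or, during one of its own tests, an arm that it prefers. Its regret in such a round is nonpositive. In lagging rounds, Lemma 1(2) gives $\overline m_t(i)=m(i)$, so rest rounds cost nothing. By (8), its expected regret is at most $F$.

*Regret of a tradable player $i$.* Define
$$g=\max\Big(\{\Delta\}\cup\{\mu_{i,t}(\overline m_t(i))-\mu_{i,t}(m(i)):t_1\le t<t_2\}\Big)\in[\Delta,1].$$
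This number is determined by the outcome of Step 1. We claim that some cyclic pair $(i,b)$ satisfies
$$\mu_{i,s}(b)-\mu_{i,s}(m(i))\ge g/2\qquad\text{for all }s\in[t_0,t_1).\tag{9}$$

If $g\le2\Delta$, any cyclic pair of $i$ works, because it is watched and so belongs to $\mathcal E_s$. Otherwise, let $t$ attain the maximum and put $b=\overline m_t(i)$. The pair $(i,b)$ is cyclic by Lemma 1(2). Monotonicity gives $\mu_{i,s}(b)\ge\mu_{i,t}(b)$, and (5) gives $\mu_{i,s}(m(i))\le\mu_{i,t}(m(i))+5\epsilon$. So the left side of (9) is at least $g-5\epsilon\ge g/2$.

In exact rounds, playing $m$ has zero regret. Compensation has nonpositive regret, because every edge of a trading cycle corresponds to a watched pair. By (9), the compensation in each of the first $\rho_0$ blocks contributes at most $-g\sigma/2$. A lagging rest round costs at most $g$, and any other round costs at most 1.

By (7) and (8), the expected regret is at most
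$$(K+2)n+A+6N^2(n+\sigma)+7\lambda+\Big[A+g\Big(3\lambda-\frac\sigma2\Big)\Big]\mathbb E\rho_0\ \le\ F+7\lambda+\kappa\,\mathbb E\rho .$$
Averaging over the outcome of Step 1 proves the lemma. $\square$

**Part (a).** An epoch of length $T_e$ that completes $\rho_e$ blocks has $\lambda\rho_e^2/2\le T_e$. There are at most $L$ epochs, so the Cauchy–Schwarz inequality gives $\sum_e\rho_e\le\sqrt{2LT/\lambda}$ on every path. Sum Lemma 2 over the epochs, and add 1 for the discarded rounds.

**Part (b).** With $\lambda=\infty$, Step 2 only plays $m$. As shown above, $m$ is stable on $[t_0,t_2)$, and each epoch has at most $(K+2)n$ other rounds. If there is no Ergin cycle, then $m$ is Pareto efficient for the estimated rankings, so no pair is cyclic. Lemma 1(2) then gives $m=\overline m_t$ throughout $[t_0,t_2)$. $\blacksquare$

### A.5 Proof of Theorem 1

The lower bound is Theorem 2(a). For the upper bounds, let $\lesssim$ hide factors polynomial in $N$ and $K$. Put $V=LT/\Delta^2$ and $V_0=L\log T/\Delta^2$. The condition on $T$ gives
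$$V_0+L/\Delta^3\le2\sqrt{LT/\Delta}=2V/B^*.\tag{10}$$

We show that every $\beta\in[V_0,B^*]$ admits a tuning with $I_T\lesssim\beta$ and $R^i_T\lesssim V/\beta$. Taking $\beta=B/C$ with $C$ large enough then proves the first case. Write $Z=\sqrt{2LT/\lambda}$ and apply Theorem 3(a).

*If $\beta\le\sqrt V$,* take $\sigma=0$ and $\lambda=\lceil V/(\Delta^2\beta^2)\rceil\ge\Delta^{-2}$. Then $Z\lesssim\Delta^2\beta$ and $LF\lesssim V_0\le\beta\le V/\beta$, so $I_T\lesssim\beta$. Also
$$\kappa Z\lesssim\lambda Z\lesssim\frac V\beta,\qquad L\lambda\lesssim\frac V\beta\cdot\frac L{\Delta^2\beta}\le\frac V\beta .$$

*If $\beta>\sqrt V$,* take $\lambda=\lceil\beta^2/(LT)\rceil\in[\Delta^{-2},2\Delta^{-3}]$ and $\sigma=8\lambda$. Then $\kappa\le A$ and $Z\lesssim LT/\beta$. Hence $\kappa Z\lesssim V/\beta$ and $(A+N^2\sigma)Z\lesssim\lambda Z\lesssim\beta$. By (10), $L(F+7\lambda)\lesssim V/B^*\le V/\beta\le\beta$.

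For the second case, use tuning (1). Then $\kappa=0$, so $R^i_T\lesssim V_0+L/\Delta^3$. By (10), $I_T\lesssim V/B^*+\sqrt{LT\lambda}\lesssim B^*$. $\blacksquare$

### A.6 Proof of Theorem 4

For each pair, treat the checkpoint samples as a separate sequence. Stop the run as in A.4 when either sequence contains inaccurate samples. This has probability at most $1/T$.

There are at most $Kn\lceil T/H\rceil$ checkpoint rounds, and we charge each of them 1. A checkpoint cannot end an epoch if the means have been constant from the start of that epoch through the checkpoint. So there are still at most $L$ epochs.

Cut each epoch at the first rise after its first round. Call its non-checkpoint rounds before the cut the *head*, and its remaining non-checkpoint rounds the *tail*.

**Heads.** The time of the cut is determined when the epoch starts, and the means decline until then. The proof of Lemma 2 applies to the head, with the cut as the horizon. Skipping checkpoint rounds, or ending the epoch early at a checkpoint, affects none of its steps. So the heads together satisfy the bounds of Theorem 3(a).

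**Tails.** At most $U$ epochs have a tail. Call a tail round in period $q$ *safe* if all of the following hold:

- its epoch finished Step 1 before checkpoint $q$;
- its epoch continues after checkpoint $q+1$;
- no rise occurs from the start of checkpoint $q$ to the end of checkpoint $q+1$.

The first condition fails in at most two periods per epoch, since $H\ge2Kn$. The second fails in at most one period per epoch. The third fails in at most two periods per rise. So at most $5UH$ tail rounds are unsafe.

In a safe round $t$, the epoch survives both checkpoints, and the means decline between them. Writing $\tilde\mu^q$ for the averages of checkpoint $q$, we have for every pair
$$\hat\mu-3\epsilon\le\tilde\mu^{q+1}-\epsilon\le\mu_t\le\tilde\mu^q+\epsilon\le\hat\mu+3\epsilon .$$
Since $6\epsilon<\Delta$, the estimated rankings are correct and $m=\overline m_t$. Among safe rounds, only audits can have positive regret, and only audits and compensation can be unstable.

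By the Cauchy–Schwarz argument of A.4, the epochs with tails complete at most $\sqrt{2UT/\lambda}$ rests in total. They therefore contain at most $N^2n\sqrt{2UT/\lambda}$ audit rounds and at most $N^2\sigma\sqrt{2UT/\lambda}$ compensation rounds. Since $U\le L$, the latter count is within the instability bound of Theorem 3(a).

The remaining additional cost is
$$Kn\lceil T/H\rceil+5UH+N^2n\sqrt{2UT/\lambda}=O\big(LF+\sqrt{KnUT}+N^2n\Delta\sqrt{UT}\big).$$
Substituting $n=O(\log(KT)/\Delta^2)$ completes the proof. $\blacksquare$
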